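# Adapting to Unknown Moduli of Smoothness

Claude

*Autonomous unpublished manuscript*

A continuous function on $[0,1]$ is observed at $N=2^J$ equispaced points in Gaussian noise of known variance $\sigma^2$. The loss is mean squared error at the sample points. Donoho and Johnstone showed that *SureShrink* attains the minimax rate over each fixed ball in an interval of the Besov scale. We replace this scale by the family of all classes defined by upper bounds on moduli of smoothness. The bounds may depend arbitrarily on the step size, use any rearrangement-invariant norms and any orders of difference up to $r$, and be combined freely. One estimator, computable in order $N\log^2N$ operations, has maximum risk at most $C_r(\text{minimax risk}+\sigma^2/N)$ for every such class, every $r$, and every $N$. We give a formula for the minimax risk to the same accuracy. A second estimator, which is not computationally practical, keeps this guarantee and also attains sharp constants. On classes defined by $L^p$ moduli, $1\le p\le\infty$, under a weak boundedness and continuity condition, its maximum risk is at most $1+C_r/\log^2N$ times the minimax risk, plus $C_r\sigma^2\log^{16}N/N$.

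KEY WORDS: Aggregation; Besov, Lorentz, Orlicz, Sobolev spaces; Dyadic partitions; Minimax decision theory; Nonparametric regression; Rearrangement-invariant norms.

## 1. INTRODUCTION

Consider the observations

$$y_i=f(t_i)+z_i,\qquad t_i=(i-1)/N,\qquad i=1,\dots,N=2^J, \tag{1}$$

where $J\ge1$, $f$ is continuous on $[0,1]$, and the $z_i$ are independent $N(0,\sigma^2)$ with $\sigma$ known. Boldface denotes the vector of samples of a function. The risk of an estimator and the minimax risk of a class are

$$R(\hat{\mathbf f},\mathbf f)=N^{-1}E\|\hat{\mathbf f}-\mathbf f\|^2,\qquad R(N;\mathcal F)=\inf_{\hat{\mathbf f}}\sup_{f\in\mathcal F}R(\hat{\mathbf f},\mathbf f).$$

The main theorem of Donoho and Johnstone (1995) concerns Besov balls $B^\beta_{p,q}(M)$ with $1\le p,q\le\infty$. The smoothness $\beta$ must exceed a threshold, which is at least $1/p$, and lie below the regularity of the wavelet. For each such ball, the maximum risk of *SureShrink* is of the order of the minimax risk as $N\to\infty$.

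Later work sharpened this in two ways. In the white noise model, Zhang (2005) made the risk ratio tend to one on every fixed Besov body, that is, on every Besov ball defined through wavelet coefficients. For sampled data, DeVore, Nowak, Parhi, Petrova, and Siegel (2025) determined Besov minimax rates uniformly in $N$ and $\sigma$, with constants and an estimator that depend on the smoothness indices.

In all these results the class belongs to a scale with finitely many parameters. But the moduli of smoothness of a function need not follow a power law, and may behave quite differently in different norms. A statistician who knew them all could work with a much smaller class than any Besov ball. We ask how much that knowledge is worth.

Section 3 shows that, for moduli of order at most $r$, it is worth at most a factor $C_r$ and a term of order $\sigma^2/N$, at every $f$ and every $N$. For $L^p$ moduli, and functions satisfying the weak condition (4) below, it is worth only a factor tending to one and a term of order $\sigma^2\log^{16}N/N$. There are three ingredients.

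1. *A functional of the moduli.* It bounds the risk of a penalized piecewise polynomial fit.
2. *A matching prior.* For each $f$ we build a prior, carried by functions at least as smooth as $f$ in all rearrangement-invariant norms at once, whose Bayes risk is of the order of that functional.
3. *A reduction to few types.* After slight smoothing, functions satisfying (4) fall into so few types, according to their $L^p$ moduli, that minimax rules for all the types can be mixed at small cost.

Penalized dyadic fitting and exponential mixing are known methods; see Section 5.2. The contribution here is the three ingredients and the uniform optimality that they imply.

## 2. THE ESTIMATORS

In Sections 2.2–2.4 the data are divided by $\sigma$, so that $\sigma=1$.

### 2.1 Moduli of Smoothness

For $\nu\ge0$ and $s>0$, let $\Delta_s^\nu f(t)=\sum_{k=0}^\nu(-1)^k\binom\nu kf(t+ks)$ if $0\le t\le1-\nu s$, and let it be zero otherwise. Let $X$ be a rearrangement-invariant (r.i.) Banach function norm on $[0,1]$, in the sense of Bennett and Sharpley (1988). Examples are the $L^p$, Orlicz, and Lorentz norms. For $0<h\le1$ and $1\le q\le\infty$, put

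$$\omega_\nu(f;h)_{X,q}=\Big(\frac1h\int_0^h\|\Delta_s^\nu f\|_X^q\,ds\Big)^{1/q}. \tag{2}$$

For $q=\infty$ this means the supremum over $0<s\le h$, which is the usual modulus. For $\nu=0$ it is $\|f\|_X$. We write the subscript $p$ when $X=L^p$. The modulus is nondecreasing in $p$ and $q$, and $h\,\omega_\nu(f;h)_{X,q}$ is nondecreasing in $h$.

### 2.2 Dyadic Fitting

A *block of level $j$* is the set of $N2^{-j}$ sample points in an interval $[k2^{-j},(k+1)2^{-j})$, where $0\le j\le J$. For a partition $\mathcal P$ of the sample points into blocks, let $\Pi_{r,\mathcal P}$ be the orthogonal projection on vectors that are polynomial of degree less than $r$ on each block.

**Definition 1.** *DyadicFit* is the estimator $\hat{\mathbf f}^D=\Pi_{\hat r,\hat{\mathcal P}}\mathbf y$, where $(\hat r,\hat{\mathcal P})$ minimizes

$$\|\mathbf y-\Pi_{r,\mathcal P}\mathbf y\|^2+40\,r|\mathcal P|,\qquad 1\le r\le J+1. \tag{3}$$

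The recurrence for orthogonal polynomials gives all the blockwise fits in $O(NJ^2)$ arithmetic operations. Bottom-up pruning then takes $O(N)$ operations for each $r$.

### 2.3 Types

Fix an integer $K\ge\max(J,2)$. Our standard choice is $K=J^2$ when $J\ge2$. Call a continuous function *$K$-regular* if

$$\|f\|_\infty\le2^K\sigma,\qquad |f(t)-f(t')|\le\frac{\sigma}{NK}\quad\text{whenever }|t-t'|\le2^{-K}. \tag{4}$$

With $K=J^2$, every bounded set in a Hölder space of any positive exponent satisfies (4) for large $N$.

Put $\eta=2^{-K}$. Let $\mathcal H$ consist of $\eta$ and those numbers $(1-\eta)^k$, $k=0,1,\dots$, that are at least $\eta^3$. Let $\mathcal Q=\{p:1/p\in\{0,K^{-2},2K^{-2},\dots,1\}\}$.

Given $r$, call a $K$-regular $f$ *degenerate* if $\omega_\nu(f;h)_{1,1}\le\eta^{3r+3}$ for some $\nu\le r$ and $h\in\mathcal H$. Otherwise its *type of order $r$* is the array of integers

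$$\big\lfloor K\log\{h\,\omega_\nu(f;h)_{p,q}\}\big\rfloor,\qquad 0\le\nu\le r,\quad h\in\mathcal H,\quad p,q\in\mathcal Q. \tag{5}$$

There are finitely many types of each order.

### 2.4 Mixing over Types

Draw an independent standard Gaussian vector $\mathbf z'$, and set $\mathbf y'=\mathbf y+K^{-1/2}\mathbf z'$ and $\mathbf y''=\mathbf y-K^{1/2}\mathbf z'$. These vectors are independent, with noise variances $1+1/K$ and $1+K$.

Put $\varepsilon=1/(NK)$. For a type $\tau$, let $\Theta_\tau$ be the set of vectors within Euclidean distance $\varepsilon$ of the sample vector of some function of type $\tau$. Choose a rule $T_\tau$ whose maximum risk over $\Theta_\tau$, for loss $\|\cdot\|^2$ and noise variance $1+1/K$, exceeds the minimax risk by at most 1. In the space of sampled polynomials of degree less than $r$, fix a cubic lattice of mesh $\varepsilon/r$.

From $\mathbf y'$ form the following finite list of candidates and prior weights.

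- The vector $\mathbf y'$ has weight $1/(2K)$.
- For each $r\le K$, the vectors $\mathbf Q+T_\tau(\mathbf y'-\mathbf Q)$ share the weight $2^{-r-1}/K$ equally. Here $\tau$ runs over the types of order $r$, and $\mathbf Q$ over the lattice points within distance $4^{K+1}$ of the projection of $\mathbf y'$ on the polynomial space.
- *DyadicFit*, applied to $\mathbf y'$ at its noise level, has the remaining weight, which is at least $1-1/K$.

**Definition 2.** Average the candidates $\mathbf c$ with weights proportional to their prior weights times $\exp\{-\|\mathbf y''-\mathbf c\|^2/(4+4K)\}$. *ModulusMix*, denoted $\hat{\mathbf f}^*$, is the expectation of this average over $\mathbf z'$.

Neither estimator is given an order $r$ or any information about smoothness.

## 3. MAIN ADAPTIVITY RESULT

Let $\mathcal S_r(f)$ be the set of continuous functions $g$ that are at least as smooth as $f$, in the sense that

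$$\omega_\nu(g;h)_{X,q}\le\omega_\nu(f;h)_{X,q}\quad\text{for all }0\le\nu\le r,\text{ all }h\text{ and }q,\text{ and all r.i. norms }X. \tag{6}$$

Let $\mathcal L_r(f)\supset\mathcal S_r(f)$ be defined in the same way, using only $X=L^p$, $1\le p\le\infty$.

A nonempty set $\mathcal F$ of continuous functions is a *smoothness class of order $r$* if $f\in\mathcal F$ implies $\mathcal S_r(f)\subset\mathcal F$. It is a *Lebesgue class of order $r$* if $f\in\mathcal F$ implies $\mathcal L_r(f)\subset\mathcal F$. Both families are closed under unions and intersections. No convexity or compactness is assumed.

For example, $\{f:\omega_r(f;h)_{X,\infty}\le\Omega(h)\text{ for all }h\}$ is a smoothness class for every r.i. norm $X$ and every function $\Omega\ge0$.

The balls of Donoho and Johnstone's Theorems 1 and 2 are Lebesgue classes, with no change of norm. By Fubini's theorem, their Besov seminorm for $q<\infty$ satisfies

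$$\int_0^1\frac{\|\Delta_s^rf\|_p^q}{s^{\beta q}}\frac{ds}s=\omega_r(f;1)_{p,q}^q+(\beta q+1)\int_0^1\frac{\omega_r(f;h)_{p,q}^q}{h^{\beta q}}\frac{dh}h .$$

For $q=\infty$ it equals $\sup_hh^{-\beta}\omega_r(f;h)_{p,\infty}$. This last expression is the total variation when $\beta=r=p=1$. It is $\|f^{(r)}\|_p$ when $\beta=r$ and $p>1$, so those Sobolev balls are Lebesgue classes too. Restricting a total variation ball to its continuous members does not change its set of sample vectors.

Below, $C_r$ and $c_r$ are positive constants that depend only on $r$.

**Theorem 1.** *Let $N=2^J$, $\sigma>0$, $K\ge\max(J,2)$, and $r\ge1$.*

*(a) For every continuous $f$, both $\hat{\mathbf f}=\hat{\mathbf f}^D$ and $\hat{\mathbf f}=\hat{\mathbf f}^*$ satisfy*

$$R(\hat{\mathbf f},\mathbf f)\le C_r\{R(N;\mathcal S_r(f))+\sigma^2/N\}.$$

*(b) For every $K$-regular $f$ and every polynomial $P$ of degree less than $r$,*

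$$R(\hat{\mathbf f}^*,\mathbf f+\mathbf P)\le(1+C_r/K)\,R(N;\mathcal L_r(f))+C_rK^8\sigma^2/N.$$

Thus the risk at $f$ is compared with the minimax risk of the smallest class that contains $f$. Taking suprema gives the next statement.

**Theorem 2.** *In the setting of Theorem 1:*

*(a) For every smoothness class $\mathcal F$ of order $r$, both estimators satisfy*

$$\sup_{\mathcal F}R(\hat{\mathbf f},\mathbf f)\le C_r\{R(N;\mathcal F)+\sigma^2/N\}.$$

*(b) Let $\mathcal F$ be a Lebesgue class of order $r$. Suppose that each sample vector from $\mathcal F$ has the form $\mathbf f+\mathbf P$, where $f\in\mathcal F$ is $K$-regular and $P$ is a polynomial of degree less than $r$. Then*

$$\sup_{\mathcal F}R(\hat{\mathbf f}^*,\mathbf f)\le(1+C_r/K)\,R(N;\mathcal F)+C_rK^8\sigma^2/N.$$

If $\mathcal F$ contains all constants, then $R(N;\mathcal F)\ge\sigma^2/N$, and the additive term in (a) can be dropped. For Besov balls, (a) therefore bounds the risk ratio by a single number for all $0<\beta<r$, all $p,q\in[1,\infty]$, all radii, and all $N$ and $\sigma$. The same estimator serves for every $r$.

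With $K=J^2$, part (b) makes the risk ratio tend to one along any sequence of classes of a fixed order that satisfy its hypotheses and have $NR(N;\mathcal F)/(\sigma^2\log^{16}N)\to\infty$. Two special cases are the following.

- Every fixed Besov ball with $\beta>1/p$ and $p,q\ge1$ qualifies, because modulo polynomials it is bounded in a Hölder norm.
- Every fixed total variation ball qualifies, by linear interpolation of the samples.

So for *ModulusMix* the order relations in both Theorems 1 and 2 of Donoho and Johnstone become asymptotic equalities, with no upper limit on $\beta$.

### 3.1 A Formula for the Minimax Risk

For $0<m\le1$, let $\|u\|_{(m)}=\sup_{|E|\le m}\int_E|u|$, which is an r.i. norm. Put

$$W_\nu(h,m)=\frac1h\int_0^h\|\Delta_s^\nu f\|_{(m)}\,ds,\qquad \mu(j,a)=2^aW_r(2^{-j},2^{-a}).$$

Let $x_i$ be the value at $t_i$ of the $L^2[t_i,t_i+1/N]$ projection of $f$ on polynomials of degree less than $r$. Put $d_i=f(t_i)-x_i$, and let $d_{(1)}\ge\dots\ge d_{(N)}$ be the ordered values of $|d_i|$. Define

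$$\mathcal E_r(f)=\sum_{a=0}^J2^{-a}\max_{a\le j\le J}\min\Big\{\mu(j,a)^2,\frac{(a+1)2^j\sigma^2}N\Big\}+\frac1N\sum_{k=1}^N\min\Big\{d_{(k)}^2,\sigma^2\log\frac{eN}k\Big\}. \tag{7}$$

To interpret the first sum, think of bumps of width $2^{-j}$ that cover a fraction $2^{-a}$ of the interval. The moduli of $f$ permit them a height of order $\mu(j,a)$. The noise hides them up to a squared height of order $(a+1)2^j\sigma^2/N$. The second sum accounts for features narrower than the sampling interval.

**Theorem 3.** *For every continuous $f$,*

$$R(N;\mathcal S_r(f))\ge c_r\,\mathcal E_r(f),\qquad R(\hat{\mathbf f}^D,\mathbf f)\le C_r\{\mathcal E_r(f)+\sigma^2/N\}.$$

*Hence every smoothness class $\mathcal F$ of order $r$ satisfies*

$$c_r\sup_{\mathcal F}\mathcal E_r\le R(N;\mathcal F)\le C_r\{\sup_{\mathcal F}\mathcal E_r+\sigma^2/N\}.$$

On $B^\beta_{p,q}(M)$, for instance, $\mu(j,a)\le M2^{a/p-j\beta}$. The $a$th term of the first sum in (7) is then at most

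$$2^{-a}\,(M^22^{2a/p})^{1/(2\beta+1)}\{(a+1)\sigma^2/N\}^{2\beta/(2\beta+1)}.$$

When $\beta>1/p-1/2$, these terms sum to the familiar rate.

### 3.2 Functions of a Single Type

Theorem 1(b) rests on the fact that the finite array (5) controls all the $L^p$ moduli after slight smoothing, including those at arbitrarily small steps.

**Theorem 4.** *Let $K\ge\max(J,2)$ and $(r+2)2^{-K}\le1/2$. There are at most $\exp(C_rK^7)$ types of order $r$. There is a linear operator $A$ on $C[0,1]$ such that, whenever $f$ and $g$ have the same type of order $r$,*

$$\frac{Ag}{1+C_r/K}\in\mathcal L_r(f),\qquad \|Ag-g\|_\infty\le\frac{(r+2)\sigma}{NK}.$$

## 4. COMPARISON WITH ADAPTATION IN SEQUENCE SPACE

The usual proof of wavelet adaptivity replaces a function class by a body of coefficient sequences. This is the route of Donoho and Johnstone (1995), Johnstone and Silverman (2005), Zhang (2005), and Cai and Zhou (2009). It has two costs here.

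First, the norm equivalence involves constants that depend on the class. A sharp constant for the body is therefore not a sharp constant for the function class.

Second, an equivalent body need not exist. Bounded variation, for example, has no characterization by the sizes of wavelet coefficients. Donoho and Johnstone treat it by placing it between two Besov classes with the same rate. No such pair is at hand for an arbitrary system of moduli.

The lower bound in Theorem 3 is instead constructed inside $\mathcal S_r(f)$. One cannot simply add the bumps for all the terms of (7), because their moduli may add as well. We keep a subfamily that carries a fixed share of the energy. Within this subfamily, the contributions to each modulus are dominated by geometric series.

Our results do not contain Zhang's theorem. His estimator is explicit, and his bodies include $p<1$. Theorem 2 concerns classes defined by the moduli themselves, covers an infinite-dimensional family of them, and is uniform over that family at finite $N$.

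## 5. DISCUSSION

### 5.1 Limits of the Results

An additive term is necessary in Theorem 1(a). Indeed $\mathcal S_r(0)=\{0\}$, and an estimator with zero risk at $0$ has unbounded risk over the constants.

We have not optimized $C_r$ or the power of $K$. *ModulusMix* uses minimax rules for which we give no algorithm. We do not know whether Theorem 1(b) holds without (4), or with $\mathcal S_r(f)$ in place of $\mathcal L_r(f)$.

### 5.2 Other Literature

- *DyadicFit* is a version of dyadic CART (Donoho 1997). Penalties without a logarithm, and the argument of Lemma 3, come from model selection theory (Barron, Birgé, and Massart 1999; Birgé and Massart 2001). The first of these papers also treats densities with an unknown modulus of continuity.
- Besov approximation by level-dependent selection is due to Birgé and Massart (2000). Akakpo (2012) developed it for dyadic piecewise polynomials.
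- Sharp adaptation over $L^2$ Sobolev balls goes back to Efroimovich and Pinsker (1984). Splitting the noise and aggregating minimax rules is a known route to adaptation (Nemirovski 2000; see also Yang 2000).
- For a known convex set, Neykov (2022) characterizes the minimax rate by local entropy. Neykov (2026) treats symmetric norm balls in the sequence model, a problem close to the second sum in (7).
- Lemma 1 is the classical comparison of moduli with $K$-functionals (DeVore and Lorentz 1993, chap. 6), proved here for r.i. norms. The envelope (A.8) is the frequency envelope device of Tao (2001). The extension used for the second sum in (7) is Hestenes's reflection.

## 6. CONCLUSION

In model (1), adaptation does not require a parametric scale of smoothness classes. Up to a factor that depends on the order of the differences, and a term $\sigma^2/N$, one fast estimator is minimax over all classes defined by moduli of smoothness. For $L^p$ moduli, under the regularity condition of Theorem 2(b), a second estimator brings the factor to $1+o(1)$ at the cost of a polylogarithmic multiple of $\sigma^2/N$.

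## APPENDIX: PROOFS OF THEOREMS 1, 3, AND 4

After the tools we prove Theorem 4, then Theorem 3, then Theorem 1. By scaling, take $\sigma=1$. Constants $c$ and $C$ depend only on $r$. Write $\mathcal R(\Theta)$ for the minimax risk with loss $\|\cdot\|^2$ and unit noise, so that $\mathcal R(\mathcal F)=NR(N;\mathcal F)$.

### Standard Inequalities

(A) If $\|u\|_{(m)}\le\|w\|_{(m)}$ for all $m$, then $\|u\|_X\le\|w\|_X$ for every r.i. norm $X$. In particular, averaging over disjoint intervals does not increase $\|\cdot\|_X$ (Bennett and Sharpley 1988, chap. 2, sec. 4). Minkowski's integral inequality also holds in $X$. For $v\in C^\nu$,

$$\Delta_s^\nu v(t)=(-1)^\nu\int_{[0,s]^\nu}v^{(\nu)}(t+s_1+\dots+s_\nu)\,ds_1\cdots ds_\nu. \tag{A.1}$$

Hence $\|\Delta_s^\nu v\|_X\le s^\nu\|v^{(\nu)}\|_X$. Also $\|\Delta_s^{\nu+k}u\|_X\le2^k\|\Delta_s^\nu u\|_X$, and $\|\Delta_{ns}^\nu u\|_X\le n^\nu\|\Delta_s^\nu u\|_X$ for integers $n\ge1$.

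(B) We have $\|u\|_{(m)}=\min\{\|u_1\|_1+m\|u_2\|_\infty:u=u_1+u_2\}$, and truncation attains the minimum. So a linear operator on $C[0,1]$ with norm at most $C$ in $L^1$ and in $L^\infty$ has norm at most $C$ in each $\|\cdot\|_{(m)}$.

(C) Suppose that a kernel takes values in $[0,B]$ and has both marginal integrals at most $b$, where $b\ge1$. By Young's inequality, it maps $L^{p'}$ to $L^p$, for $p'\le p$, with norm at most $bB^{1/p'-1/p}$.

(D) Let $\mathbf y\sim N(\theta,vI)$, and let $\mathbf c_k$ be finitely many fixed vectors with prior probabilities $\pi_k$. Their average $\hat\theta$, with weights proportional to $\pi_k\exp\{-\|\mathbf y-\mathbf c_k\|^2/(4v)\}$, satisfies

$$E\|\hat\theta-\theta\|^2\le\min_k\{\|\mathbf c_k-\theta\|^2+4v\log(1/\pi_k)\}$$

(Dalalyan and Tsybakov 2008, following Leung and Barron 2006).

### Preparatory Lemmas

**Lemma 1.** *Let $f$ be continuous, $1\le\nu\le r$, and $0<h\le1$. Then $f=u+v$, with $v\in C^\nu[0,1]$, so that for every r.i. norm $X$,*

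$$\|u\|_X+h^\nu\|v^{(\nu)}\|_X\le C\,\omega_\nu(f;h)_{X,1}.$$

*Proof.* Throughout the Appendix, $Z_k$ is a sum of $k$ independent uniform variables on $[0,1]$. Its density is at most 1. For $t\le3/4$ and $h/(8\nu^2)\le s\le h/(4\nu^2)$, put

$$v_s(t)=\sum_{k=1}^\nu(-1)^{k+1}\binom\nu kEf(t+ksZ_\nu).$$

Then $f-v_s=E\Delta^\nu_{sZ_\nu}f$, and the $\nu$th derivative of $Ef(t+ksZ_\nu)$ is $(-ks)^{-\nu}\Delta^\nu_{ks}f(t)$. The average $v_+$ of $v_s$ over the stated range of $s$ therefore satisfies

$$|f-v_+|+h^\nu|v_+^{(\nu)}|\le\frac Ch\int_0^h|\Delta_s^\nu f|\,ds\quad\text{on }[0,3/4].$$

This gives the required norm bound on $[0,3/4]$. Reflection gives a function $v_-$ with the same bound on $[1/4,1]$.

Let $I=[1/2,1/2+h/4]$. Take a smooth $\chi$ equal to 1 to the left of $I$ and 0 to its right, with $|\chi^{(l)}|\le Ch^{-l}$ for $l\le\nu$. Put $v=\chi v_++(1-\chi)v_-$ and $w=v_+-v_-$. Taylor's formula and the equivalence of norms on polynomials give

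$$h^l\sup_I|w^{(l)}|\le C\operatorname{Ave}_I(|w|+h^\nu|w^{(\nu)}|),\qquad l<\nu.$$

Leibniz's rule and (A) now give the bound on $I$ as well. ∎

By Lemma 1 and (A), for $0\le\nu\le r$ and $h,h'\in(0,1]$,

$$\omega_\nu(f;h')_{X,\infty}\le C\max(1,h'/h)^\nu\,\omega_\nu(f;h)_{X,1}. \tag{A.2}$$

**Lemma 2.** *If $g$ is continuous and $\|\Delta_h^\nu g\|_{(m)}\le CW_\nu(h,m)$ for all $0\le\nu\le r$ and $h,m\in(0,1]$, then $cg\in\mathcal S_r(f)$.*

*Proof.* Let $\Phi$ be the average over $s\in(0,h)$ of the decreasing rearrangements of $|\Delta_s^\nu f|$. Then $\|\Phi\|_{(m)}=W_\nu(h,m)$. By (A),

$$\|\Delta_h^\nu g\|_X\le C\|\Phi\|_X\le C\omega_\nu(f;h)_{X,1}.$$

With (A.2) this gives $\omega_\nu(g;h)_{X,\infty}\le C\omega_\nu(f;h)_{X,1}$. Hence $cg$ satisfies (6) for every $q$. ∎

For $\theta\in\mathbb R^N$, put $\rho(\theta)=\min_{\mathcal P}\{|\mathcal P|+\|\theta-\Pi_{r,\mathcal P}\theta\|^2\}$.

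**Lemma 3.** *If $\mathbf y\sim N(\theta,I)$, then $E\|\hat{\mathbf f}^D-\theta\|^2\le C\rho(\theta)$.*

*Proof.* Give each model in (3) the label $D$ equal to its order times its number of blocks. Its dimension is at most $D$. There are at most $4^{n-1}$ dyadic partitions with $n$ blocks, so at most $4^D$ models have label $D$.

Fix a model $V$ with label $D$, and let $\theta_V$ be the projection of $\theta$ on $V$. Let $\hat V$ be the selected model, with label $\hat D$. Then

$$\|\hat{\mathbf f}^D-\theta\|^2\le\|\theta_V-\theta\|^2+2\langle\mathbf z,\hat{\mathbf f}^D-\theta_V\rangle+40(D-\hat D).$$

The middle term is at most $4\|\Pi_{V+\hat V}\mathbf z\|^2+\frac12\|\hat{\mathbf f}^D-\theta\|^2+\frac12\|\theta_V-\theta\|^2$. Hence

$$\|\hat{\mathbf f}^D-\theta\|^2\le3\|\theta_V-\theta\|^2+80D+2\max_{V'}\{4\|\Pi_{V+V'}\mathbf z\|^2-40D'\}.$$

Since $E\exp(\chi_n^2/4)=2^{n/2}$, Jensen's inequality bounds the expected maximum by

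$$16\log\sum_{D'\ge1}4^{D'}2^{(D+D')/2}e^{-5D'/2}\le8D\log2.$$

The risk is thus at most $3\|\theta_V-\theta\|^2+92D$. This proves the lemma if $r\le J+1$. Otherwise, the partition into single points gives risk at most $92N\le C$, and $\rho\ge1$. ∎

**Lemma 4.** *Let $\mathcal A\subset\{0,\dots,J\}$. For $a\in\mathcal A$, let $a\le l_a\le J$ and let $w_a$ be a vector of length $N2^{-l_a}$. Suppose that $\Theta$ contains every vector formed as follows: for each $a$, write at most $2^{l_a-a}$ copies of $w_a$ on blocks of level $l_a$, with all blocks disjoint; multiply each copy by its own number in $[-1,1]$; and put zeros elsewhere. Then*

$$\mathcal R(\Theta)\ge c\sum_{a\in\mathcal A}2^{l_a-a}\min(\|w_a\|^2,a+1).$$

*Proof.* First let $\theta$ be uniform on $\pm v_1,\dots,\pm v_M$, where the $v_k$ are orthogonal with common squared norm $\gamma\le\frac12\log(2M)$. The squared norm of the posterior mean is at most $\gamma$ times the largest posterior probability. Partition the sample space into sets $G_v$ on which $v$ is a posterior mode. By the Cauchy–Schwarz inequality, the expected largest posterior probability is

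$$\frac1{2M}\sum_vP_v(G_v)\le\frac{e^{\gamma/2}}{2M}\sum_vP_0(G_v)^{1/2}\le\Big(\frac{e^\gamma}{2M}\Big)^{1/2}\le2^{-1/4}.$$

So the Bayes risk is at least $(1-2^{-1/4})\gamma\ge\gamma/7$.

Split $\mathcal A$ into four parts: $a=0$, $a=1$, even $a\ge2$, and odd $a\ge3$. It suffices to treat each part separately. Put $b=\lfloor a/2\rfloor$. Assign to $a$ the interval $[2^{-b},2^{1-b})$ if $a\ge2$, and $[0,1)$ otherwise. Within one part these intervals are disjoint.

Divide the level-$l_a$ blocks of this interval into $2^{l_a-a}$ groups of $M=2^{a-b}$ blocks. Independently in each group, put a multiple of $w_a$ on a uniformly chosen block, with a random sign. Since $\frac12\log(2M)\ge(a+1)/6$, we may take $\gamma=\min\{\|w_a\|^2,(a+1)/6\}$. The Bayes risks of the groups add. ∎

### Proof of Theorem 4

*Counting.* For a nondegenerate $K$-regular function, the quantities $h\,\omega_\nu(f;h)_{p,q}$ in (5) lie between $\eta^{3r+6}$ and $2^{r+K}$. For fixed $(\nu,p,q)$, the entries therefore form a nondecreasing sequence on $\mathcal H$, with values in a fixed set of at most $CK^2$ integers. Since $|\mathcal H|\le CK2^K$, there are at most $(|\mathcal H|+1)^{CK^2}\le e^{CK^3}$ such sequences. There are at most $CK^4$ triples $(\nu,p,q)$, which gives the count.

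*The operator.* Let $\xi$ be uniform on $[1-(r+2)\eta,\,1-(r+1)\eta]$, independent of the $Z_k$, and put

$$Ag(t)=E\,g(\xi t+\eta Z_{r+1}).$$

The argument of $g$ lies in $[0,1]$ and within $(r+2)\eta$ of $t$. So (4) gives the bound on $\|Ag-g\|_\infty$. For $\nu\le r$, and $t\le1-\nu s$ in the first identity,

$$\Delta_s^\nu Ag(t)=E\,(\Delta^\nu_{\xi s}g)(\xi t+\eta Z_{r+1}),\qquad (Ag)^{(\nu)}(t)=E\,(-\xi/\eta)^\nu(\Delta_\eta^\nu g)(\xi t+\eta Z_{r+1-\nu}).$$

Given $p$ and $q$, let $p'\le p$ and $q'\le q$ be the nearest points of $\mathcal Q$ from below. Condition on $\xi$ and apply (C) with $B=1/\eta$, noting that $B^{1/p'-1/p}\le2^{1/K}$. This gives

$$\|\Delta_s^\nu Ag\|_p\le(1+C/K)\,E\|\Delta^\nu_{\xi s}g\|_{p'}, \tag{A.3}$$

and also $\|(Ag)^{(\nu)}\|_p\le(1+C/K)\eta^{-\nu}\|\Delta_\eta^\nu g\|_{p'}$. The moduli of $f$ and $g$ that appear in (5) agree within a factor $e^{1/K}$. The derivative bound therefore yields

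$$\|\Delta_s^\nu Ag\|_p\le(1+C/K)(s/\eta)^\nu\,\omega_\nu(f;\eta)_{p,\infty}. \tag{A.4}$$

We must show that

$$\omega_\nu(Ag;h)_{p,q}\le(1+C/K)\,\omega_\nu(f;h)_{p,q}. \tag{A.5}$$

For $\nu=0$ this follows from (A.3). Let $\nu\ge1$.

*The case $h\le\eta^2$.* Write $f=u+v$ by Lemma 1 at step $h$. Given $s\le h$ and $b\le\eta$, put $n=\lfloor b/s\rfloor$. On $[0,1-\nu b]$ write $\Delta_b^\nu f=\Delta_{ns}^\nu f+(\Delta_b^\nu-\Delta_{ns}^\nu)(u+v)$, with $\Delta_0^\nu=0$. By (A) and (A.1),

$$\|\Delta_b^\nu f\|_p\le n^\nu\|\Delta_s^\nu f\|_p+2^{\nu+1}\|u\|_p+\{b^\nu-(ns)^\nu\}\|v^{(\nu)}\|_p .$$

The expression in braces is at most $\nu\eta^{\nu-1}h$. Take the supremum over $b$ and multiply by $(s/\eta)^\nu$ to get

$$(s/\eta)^\nu\omega_\nu(f;\eta)_{p,\infty}\le\|\Delta_s^\nu f\|_p+C(h/\eta)\,\omega_\nu(f;h)_{p,1}. \tag{A.6}$$

Insert (A.6) into (A.4) and take the $L^q$ average over $s\le h$. Since $h/\eta\le\eta\le1/K$, this proves (A.5).

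*The case $h>\eta^2$.* For $s\le\eta^3$, (A.4) and (A.2) give

$$\|\Delta_s^\nu Ag\|_p\le C\eta\,\omega_\nu(f;h)_{p,1}. \tag{A.7}$$

For the remaining steps, choose $h'\in\mathcal H$ with $(1-\eta)h\le h'\le h$. The map $\phi\mapsto E\phi(\xi\,\cdot)$ takes functions on $(0,h']$ to functions on $(\eta^3,h]$. Its kernel is at most $\eta^{-4}$, and its marginal integrals are at most $1+C\eta$. Also $h'^{\,1/q'}\le h^{1/q}$. By (A.3) and (C), the steps $s\in(\eta^3,h]$ therefore contribute to $\omega_\nu(Ag;h)_{p,q}$ at most

$$(1+C/K)\,\omega_\nu(g;h')_{p',q'}\le(1+C/K)\,e^{1/K}\,\frac h{h'}\,\omega_\nu(f;h)_{p,q}.$$

Together with (A.7), this proves (A.5). ∎

### Proof of Theorem 3

Put $\ell_a=a+12$ and

$$E_a=\max_{a\le j\le J}\min\{N2^{-a}\mu(j,a)^2,\ \ell_a2^{j-a}\},\qquad \mathcal D=\sum_k\min\{d_{(k)}^2,\log(eN/k)\}.$$

Then $\sum E_a+\mathcal D$ lies between $N\mathcal E_r(f)$ and $12N\mathcal E_r(f)$. A common refinement of partitions gives $\rho(\mathbf f)\le2\rho(x)+2\rho(d)$. By Lemma 3, it suffices to prove four bounds:

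$$\rho(x)\le C\Big(1+\sum E_a\Big),\quad \mathcal R(\mathcal S_r(f))\ge c\sum E_a,\quad \rho(d)\le C(1+\mathcal D),\quad \mathcal R(\mathcal S_r(f))\ge c\,\mathcal D.$$

*Step 1: An envelope.* If every $E_a$ vanishes, then $W_r(1,1)=0$. Lemma 1 then shows that $f$ is a polynomial of degree less than $r$, and all four bounds are trivial. Otherwise put, for $0\le a\le J$,

$$\tilde E_a=\max_{0\le b\le J}2^{-|a-b|/8}E_b,\qquad \lambda_a=(2^a\tilde E_a/N)^{1/2},\qquad \mathcal A=\{a:\tilde E_a=E_a\}. \tag{A.8}$$

We have $\tilde E_a\ge2^{-|a-b|/8}\tilde E_b$ for all $a$ and $b$. So any $b$ that attains the maximum in (A.8) belongs to $\mathcal A$, and

$$\sum_aE_a\le\sum_a\tilde E_a\le C\sum_{a\in\mathcal A}E_a,\qquad 2^{7/16}\le\lambda_{a+1}/\lambda_a\le2^{9/16}. \tag{A.9}$$

Let $j_a$ be the least integer $j\ge a$ with $\ell_a2^{j-a}>\tilde E_a$. It is the integer part of $\max\{a,\ a+1+\log_2(\tilde E_a/\ell_a)\}$. This maximum has increments in $[3/4,9/8]$, because $\log_2(13/12)<1/8$. Thus

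$$0\le j_{a+1}-j_a\le2,\qquad j_b-j_a\ge\tfrac34(b-a)-1\quad(b\ge a). \tag{A.10}$$

*Step 2: The upper bound for $x$.* Let $\Pi_j$ be the projection for the partition into level-$j$ blocks, and the identity when $j\ge J$. The polynomials of degree less than $r$ that are orthonormal for the uniform law on $n$ equispaced points are bounded on those points, uniformly in $n$, since they converge to the Legendre polynomials. So on each level-$j$ block $I$,

$$|\Pi_j\theta|\le C\operatorname{Ave}_I|\theta|. \tag{A.11}$$

Let $G_jf$ be the step function equal to $(x-\Pi_jx)_i$ on the cell $[t_i,t_i+1/N)$. It depends linearly on $f$. On a cell inside a dyadic interval $I$ of length $2^{-j}$, $|G_ju|$ is at most $C$ times the sum of the averages of $|u|$ over the cell and over $I$. Moreover, $G_j$ annihilates polynomials of degree less than $r$. Subtracting a Taylor polynomial gives $|G_jv|\le C2^{-jr}\operatorname{Ave}_I|v^{(r)}|$ on $I$. By Lemma 1 and (A), $\|G_jf\|_{(m)}\le C_1W_r(2^{-j},m)$.

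Put $u_a=x-\Pi_{j_a}x$. If $j_a\le J$, then $\ell_a2^{j_a-a}>E_a$ forces $\mu(j_a,a)\le\lambda_a$. If $j_a\ge J$, then $u_a=0$. In both cases,

$$\text{any }N2^{-a}\text{ entries of }|u_a|\text{ sum to at most }C_1N2^{-a}\lambda_a. \tag{A.12}$$

For a block $I$ of level $j<J$, let $Q_Ix$ be $(\Pi_{j+1}-\Pi_j)x$ on $I$ and zero elsewhere. Then $x=\Pi_0x+\sum_IQ_Ix$.

*Keep* all such blocks of level less than $j_0$. Every other level $j<J$ lies in exactly one range $j_a\le j<j_{a+1}$. Keep a block $I$ of that level if $\operatorname{Ave}_I|u_a|>2C_1\lambda_a$. If $I$ is not kept, then $|Q_Ix|=|Q_Iu_a|\le C\lambda_a$ by (A.11).

By (A.12), fewer than $2^{j-a-1}\le2^{j_a-a}$ blocks are kept at level $j$. If $j_a=a$, none is kept. Otherwise, minimality of $j_a$ gives $\ell_a2^{j_a-a}\le2\tilde E_a$. For $1\le n\le2^j$, any $n$ blocks of level $j$ and their ancestors number at most

$$\sum_{l\le j}\min(2^l,n)\le n\{3+\log_2(2^j/n)\}. \tag{A.13}$$

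With $n=2^{j_a-a}$, this is at most $n(a+4)\le2\tilde E_a$. The levels below $j_0$ contain at most $\tilde E_0$ blocks. Splitting every kept block and all its ancestors therefore yields a partition $\mathcal P$ with $|\mathcal P|\le1+C\sum\tilde E_a$. For this partition, $\|x-\Pi_{r,\mathcal P}x\|\le\|w\|$, where $w=\sum_{I\text{ not kept}}Q_Ix$.

Fix $a$. Fewer than $N2^{-a}$ points have $|u_a|>C_1\lambda_a$. The kept blocks of levels at least $j_a$ cover at most $\sum_{b\ge a}2\cdot N2^{-b-1}\le2N2^{-a}$ points. At any other point, the terms of $w$ with level at least $j_a$ sum to $u_a$, and so

$$|w|\le C\sum_{b<a}\lambda_b+C_1\lambda_a\le C_2\lambda_a.$$

For $a=J$ there are no exceptional points. Hence

$$\|w\|^2\le C_2^2\Big(N\lambda_0^2+\sum_{a<J}3N2^{-a}\lambda_{a+1}^2\Big)\le C\sum_a\tilde E_a.$$

With (A.9), this proves the first bound.

*Step 3: The lower bound by bumps.* Put $l_a=\min(j_a,J)$ and $h_a=2^{-l_a}$. Let $a\in\mathcal A$. The definitions of $j_a$ and $E_a$ give $E_a\le\ell_a2^{l_a-a}$.

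If $j$ attains the maximum that defines $E_a$, then $\lambda_a\le\mu(j,a)$ and $\ell_a2^{j-a}\ge\tilde E_a$. The latter implies $l_a\le j+1$. By (A.2) and (A),

$$\lambda_a\le C\,2^aW_\nu(h_a,2^{-a}),\qquad a\in\mathcal A,\quad 0\le\nu\le r. \tag{A.14}$$

Fix a smooth $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. To the level-$l_a$ block whose first point is $t^*$, attach the bump

$$t\mapsto\lambda_a\,\varphi\big((t-t^*+1/(2N))/h_a\big).$$

Its samples vanish off the block, and at least half of its samples on the block equal $\lambda_a$. Let $g_a$ be a combination of at most $2^{l_a-a}$ distinct such bumps, with coefficients in $[-1,1]$.

The difference $\Delta_h^\nu g_a$ is bounded by $C\lambda_a\min(1,h/h_a)^\nu$, and its support has measure at most $(\nu+1)2^{-a}$. So

$$\|\Delta_h^\nu g_a\|_{(m)}\le CB_a,\qquad B_a=\lambda_a\min(m,2^{-a})\min(1,h/h_a)^\nu.$$

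Since $W_\nu(h,m)$ is nondecreasing in $m$ and $W_\nu(h,m)/m$ is nonincreasing, (A.14) and (A.2) give $B_a\le CW_\nu(h,m)$ for each $a\in\mathcal A$.

To sum over $a$, write $\min(1,h/h_a)=\min(H,h2^{j_a})$ with $H=\min(1,h2^J)$. Divide $\{0,\dots,J\}$ into three ranges. For $a<b$ in the same range, (A.9) and (A.10) give the following.

- Where $2^{-a}\ge m$, we have $B_b/B_a\ge2^{7(b-a)/16}$.
- Where $2^{-a}<m$, $h2^{j_a}<H$, and $\nu\ge1$, we have $B_b/B_a\ge2^{-9(b-a)/16+j_b-j_a}\ge2^{3(b-a)/16-1}$.
- In the remaining range, we have $B_b/B_a\le2^{-7(b-a)/16}$.

In each range, the sum over any subset is at most $C$ times its largest term. Therefore

$$\sum_{a\in\mathcal A}B_a\le C\max_{a\in\mathcal A}B_a\le CW_\nu(h,m).$$

By Lemma 2, $c\sum_{a\in\mathcal A}g_a\in\mathcal S_r(f)$ for every choice of blocks and coefficients.

Apply Lemma 4, with $w_a$ equal to $c$ times the samples of one bump on its block. We have $2^{l_a-a}\|w_a\|^2\ge c^2E_a/2$ and $2^{l_a-a}(a+1)\ge E_a/12$. With (A.9), this proves the second bound.

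*Step 4: The upper bound for $d$.* Let $n$ be the largest $k$ with $d_{(k)}^2\ge\log(eN/k)$. If there is no such $k$, then $\rho(d)\le1+\|d\|^2=1+\mathcal D$. Otherwise

$$\mathcal D\ge n\log(eN/n)+\sum_{k>n}d_{(k)}^2.$$

By (A.13), a partition with at most $Cn\log(eN/n)$ blocks isolates the $n$ largest entries. This proves the third bound.

*Step 5: The lower bound below the sampling scale.* Here we move pieces of $f$ itself. For $u\in C[0,1]$, let $u^\circ$ be $u$ minus its $L^2$ projection on polynomials of degree less than $r$. Extend $u^\circ$ to negative arguments by

$$u^\circ(-s)=\sum_{k=1}^{r+1}b_ku^\circ(s/k),\qquad\text{where }\sum_kb_k(-1/k)^l=1\text{ for }0\le l\le r.$$

This extension preserves $C^\nu$ for $\nu\le r$. Put $Tu=\chi u^\circ$, where $\chi$ is smooth, supported in $(-1/2,1/2)$, and $\chi(0)=1$.

The operator $T$ annihilates polynomials of degree less than $r$. Subtracting the Taylor polynomial of degree less than $\nu$ from $u\in C^\nu$, and using Leibniz's rule, gives

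$$\|(Tu)^{(\nu)}\|_p\le C\|u^{(\nu)}\|_p,\qquad 0\le\nu\le r,\quad p\in\{1,\infty\}. \tag{A.15}$$

Write $f_i(s)=f(t_i+s/N)$. Given a permutation $\pi$ and numbers $|\alpha_i|\le1$, put

$$Uf(t)=\sum_i\alpha_i\,(Tf_i)\big(N(t-t_{\pi(i)})\big),\qquad 0\le t\le1.$$

The summands have disjoint supports, and $Uf(t_{\pi(i)})=\alpha_id_i$.

By (A.15), for each $0\le\nu\le r$ the linear map $v^{(\nu)}\mapsto(Uv)^{(\nu)}$ is well defined and has norm at most $C$ in $L^1$ and in $L^\infty$. By (B), the same holds in every $\|\cdot\|_{(m)}$. In particular, $\|Uf\|_{(m)}\le CW_0(h,m)$. For $\nu\ge1$, the decomposition of Lemma 1 gives

$$\|\Delta_h^\nu Uf\|_{(m)}\le2^\nu\|Uu\|_{(m)}+h^\nu\|(Uv)^{(\nu)}\|_{(m)}\le CW_\nu(h,m).$$

By Lemma 2, $cUf\in\mathcal S_r(f)$. So every vector obtained from $cd$ by permuting its entries and multiplying them by numbers in $[-1,1]$ is a sample vector from $\mathcal S_r(f)$.

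Let $\delta_k$ be the $k$th term of $\mathcal D$, and put $k_a=2^{J-a}$. Since $\delta_k$ is nonincreasing,

$$\mathcal D\le\delta_1+2\sum_{a=1}^Jk_a\delta_{2k_a}.$$

Apply Lemma 4 twice, with every $l_a=J$. For the first term, use the index set $\{J\}$ and $w_J=cd_{(1)}$. For the sum, use the index set $\{1,\dots,J\}$ and $w_a=cd_{(2k_a)}$. The $k_a$ copies of $w_a$ come from shrinking the entries of ranks $k_a+1,\dots,2k_a$. This proves the fourth bound. ∎

### Proof of Theorem 1

For $\hat{\mathbf f}^D$, part (a) follows from Theorem 3.

For $\hat{\mathbf f}^*$, we apply (D) conditionally on $\mathbf y'$, with $v=1+K$. By Jensen's inequality, averaging over $\mathbf z'$ cannot increase the risk. The *DyadicFit* candidate costs at most $4(K+1)\log\{K/(K-1)\}\le12$ in (D). By Lemma 3 and scaling, for every mean vector $\theta$,

$$E\|\hat{\mathbf f}^*-\theta\|^2\le C\rho(\theta). \tag{A.16}$$

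The proof of Theorem 3 gave $\rho(\mathbf f)\le C\{1+\mathcal R(\mathcal S_r(f))\}$. This proves (a).

For (b), put $\theta=\mathbf f+\mathbf P$. If $K$ is below a constant depending on $r$, then so is $N$, and (A.16) suffices. So assume that $K\ge r$ and that Theorem 4 applies.

*Degenerate $f$.* By (A) and (A.2), $\omega_r(f;1)_{1,1}\le C\eta^3$. Lemma 1 and Taylor's formula give a polynomial $P_0$ of degree less than $r$ with $\|f-P_0\|_1\le C\eta^3$. Since $\eta\le1/N$, each interval $[t_i,t_i+\eta]$ lies in $[0,1]$. By (4), $f(t_i)$ is within $\varepsilon+C\eta^2$ of the average of $P_0$ over this interval. That average is a polynomial in $t_i$ of degree less than $r$. Hence $\rho(\theta)\le C$, and (A.16) suffices again.

*Nondegenerate $f$.* Let $\tau$ be its type, and put $v_1=1+1/K$. By Theorem 4 there is $\kappa\le1+C/K$ such that every $\vartheta\in\Theta_\tau$ lies within distance $C\sqrt N\varepsilon$ of a sample vector $\vartheta'$ from $\kappa\mathcal L_r(f)$. Since $\mathcal L_r(f)$ is closed under multiplication by numbers in $[0,1]$, we may enlarge $\kappa$ so that $\kappa^2\ge(1+\varepsilon)v_1$.

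The density of $N(\vartheta,v_1I)$ is everywhere at most

$$(1+\varepsilon)^{N/2}\exp\Big\{\frac{\|\vartheta-\vartheta'\|^2}{2\varepsilon v_1}\Big\}\le e^{CN\varepsilon}\le1+C/K$$

times the density of $N(\vartheta',(1+\varepsilon)v_1I)$. The minimax risk over $\kappa\mathcal L_r(f)$ at noise variance $(1+\varepsilon)v_1$ is at most its value at variance $\kappa^2$, which is $\kappa^2\mathcal R(\mathcal L_r(f))$. Consequently

$$\sup_{\vartheta\in\Theta_\tau}E\|T_\tau-\vartheta\|^2\le(1+C/K)\,\mathcal R(\mathcal L_r(f))+1. \tag{A.17}$$

Fix a lattice point $\mathbf Q$ within distance $\varepsilon$ of $\mathbf P$. Then $\theta-\mathbf Q\in\Theta_\tau$, so (A.17) bounds the risk of $\mathbf Q+T_\tau(\mathbf y'-\mathbf Q)$.

Since $\|\mathbf f\|\le\sqrt N2^K\le4^K$, this vector is on the list of candidates whenever $\|\mathbf y'-\theta\|\le4^K$. The list for order $r$ involves at most $e^{CK}$ lattice points and $e^{CK^7}$ types. The cost of this candidate in (D) is therefore at most $CK^8$.

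When $\|\mathbf y'-\theta\|>4^K$, use the candidate $\mathbf y'$, whose cost is $4(K+1)\log(2K)$. Its expected loss on that event is at most

$$16^{-K}E\|\mathbf y'-\theta\|^4\le12N^216^{-K}\le1.$$

Adding these bounds gives

$$E\|\hat{\mathbf f}^*-\theta\|^2\le(1+C/K)\,\mathcal R(\mathcal L_r(f))+CK^8.$$

Dividing by $N$ proves (b). ∎
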